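\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1.1in]{geometry}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lam}{\lambda}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\tx}{\tilde x}
\newcommand{\bxi}{\bar\xi}
\newcommand{\um}{\underline{m}}
\newcommand{\oM}{\overline{M}}
\newcommand{\ulam}{\underline{\lambda}}

\begin{document}

\title{A Short Proof of the Iteration Complexity of VAR-FISTA on Convex and Nonconvex Composite Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This note gives a short proof of Sim's complexity theorem for VAR-FISTA. The algorithm is given no curvature information, and finds a $\hat\rho$-approximate stationary point of a composite problem in $\mathcal{O}(\hat\rho^{-2})$ iterations, or in $\mathcal{O}(\hat\rho^{-2/3})$ iterations if the problem is convex. Our proof applies the proximal inequality at one point per iteration and sums the result. It recovers the original bounds with their constants, and removes a logarithmic factor from the nonconvex bound. It also shows that the algorithm's tests on past iterates are not needed.

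\vspace{10pt}

\noindent\textbf{Keywords.} FISTA; Nonconvex composite optimization; Potential function; Iteration complexity.
\end{abstract}

\section{Introduction}

FISTA \cite{BT} is a standard accelerated method for minimizing the sum of a smooth convex function and a nonsmooth convex function. Ghadimi and Lan \cite{GL} analyzed an accelerated method that allows the smooth function to be nonconvex, and Liang, Monteiro and Sim \cite{LMS} extended FISTA itself to this setting. Sim's algorithm VAR-FISTA \cite{Sim} estimates both the upper and the lower curvature as it runs. By \cite[Theorem 4.10]{Sim}, it takes $\mathcal{O}(\hat\rho^{-2})$ iterations in general and $\mathcal{O}(\hat\rho^{-2/3})$ iterations on convex problems. The only proof of this theorem that we know is the original one. The later paper \cite{Sim25} obtains the same two rates for a different algorithm, which needs the Lipschitz constant as input.

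The proof in \cite{Sim} rests on eight lemmas and propositions. It builds two auxiliary model functions at each iteration, compares the whole run with the best iterate by means of tests on all past iterates, and cuts the run into blocks on which the lower curvature estimate is constant. This note does without all three devices. We compare with a global minimizer, although the algorithm never tests the curvature there. This is affordable because the gradient is always evaluated within twice the diameter of the domain from that minimizer, a fact that can be read off from an inequality needed anyway to advance the potential. The same inequality bounds the cost of raising the curvature estimate in proportion to the increment, so these costs telescope. Apart from routine bounds on the parameters, the proof is a single lemma.

Several ingredients are borrowed. Our test point is the one in the textbook proof for FISTA \cite[Section 10.7]{Beck}. Paying for nonconvexity with the diameter of the domain goes back to \cite{GL}. Our potential is a variable-parameter version of the one in \cite[Lemma 2.4]{LMS}, where the curvatures are known in advance. The parameter bounds, and the use of the test \eqref{T2} below to absorb the curvature error at the previous iterate, come from \cite{Sim}. Summing the increments of a monotone parameter against a distance bound is familiar from online gradient descent \cite{Z}. No result of these works is assumed in our proofs.

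\section{The Composite Optimization Problem}

The setting is that of \cite{Sim}. The problem is
\begin{equation}\label{P}
\min_{u\in\mathbb{R}^n}\ \phi(u):=f(u)+h(u).
\end{equation}
Here $h$ is proper, lower semicontinuous and convex. Its domain is compact, has diameter $D_h$, and lies in a closed convex set $\Omega$, which may be unbounded. The function $f$ is continuously differentiable, and $\nabla f$ is Lipschitz on $\Omega$ with constant $\oM>0$. Writing $\ell_f(u;x):=f(x)+\langle\nabla f(x),u-x\rangle$, we have
\begin{equation}\label{curv}
-\frac{\um}{2}\|u-x\|^2\le f(u)-\ell_f(u;x)\le\frac{\oM}{2}\|u-x\|^2,\qquad u,x\in\Omega,
\end{equation}
where $\um$ is the least nonnegative number for which the left inequality holds. Thus $\um=0$ exactly when $f$ is convex on $\Omega$.

We fix a global minimizer $y^*$ of $\phi$; one exists by compactness. For $\hat\rho>0$, a pair $(\hat y,\hat v)$ is a \emph{$\hat\rho$-approximate solution} if $\hat v\in\nabla f(\hat y)+\partial h(\hat y)$ and $\|\hat v\|\le\hat\rho$.

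\section{The Algorithm VAR-FISTA on Problem (\ref{P})}

We restate the algorithm of \cite{Sim}, with its update subroutine written into step $k3$. The projection onto $\Omega$ is denoted by $P_\Omega$. We abbreviate
\[
c(u;x):=\frac{2[f(u)-\ell_f(u;x)]}{\|u-x\|^2}\quad(u\ne x),\qquad c(x;x):=0 .
\]

\rule{\linewidth}{1pt}

\centerline{\textbf{VAR-FISTA}}

\textbf{Initialization}: Choose $\lam_0>0$, $\theta>1$, $\gamma\in(0,1)$, $\hat\rho>0$ and $y_0\in\dom h$. Put $x_0=y_0^{\min}=y_0$, $A_0=12$ and $\xi_0=L_0=0$.

\textbf{Iteration $k$} ($k=1,2,\ldots$):
\begin{itemize}
\item[$k1$.] Start from $(\lam,\xi)=(\lam_{k-1},\xi_{k-1})$, and put
\[
a_{k-1}=\frac{1+\sqrt{1+4A_{k-1}}}{2},\quad A_k=A_{k-1}+a_{k-1},\quad
\tx_k=\frac{A_{k-1}y_{k-1}+a_{k-1}x_{k-1}}{A_k}.
\]
\item[$k2$.] Form a trial, consisting of $\tau=2\xi\lam/a_{k-1}$ and
\begin{align}
y&=\mathrm{argmin}_u\Big\{\ell_f(u;\tx_k)+h(u)+\frac{1+\tau}{2\lam}\|u-\tx_k\|^2\Big\},\label{prox}\\
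U&=c(y;\tx_k),\qquad y^{\min}=\mathrm{argmin}\big\{\phi(u):u\in\{y_{k-1}^{\min},y\}\big\},\nonumber\\
L&=\max\Big\{0,\ -c(y_{k-1};\tx_k),\ L_{k-1},\ \max_{1\le i\le k}\big[-c(y^{\min};\tx_i)\big]\Big\}.\label{L}
\end{align}
\item[$k3$.] Test whether
\begin{align}
U\lam&\le\gamma,\label{T1}\\
L\lam+\tau&\le\xi\lam_{k-1},\label{T2}\\
L\lam_i+\tau_i&\le\xi\lam_{i-1},\qquad 1\le i\le k-1.\label{T3}
\end{align}
If all tests hold, accept the trial and call its values $\lam_k,\xi_k,\tau_k,y_k,U_k,y_k^{\min},L_k$. Otherwise, make the following updates and return to step $k2$. If \eqref{T1} fails, replace $\lam$ by $\min\{\lam/\theta,\gamma/U\}$. Then, if \eqref{T2} or \eqref{T3} fails, replace $\xi$ by $1$ when $\xi=0$, and by $2\xi$ when $\xi>0$.
\item[$k4$.] Put
\begin{align}
x_k&=P_\Omega\left(\frac{(1+\tau_k)A_ky_k-A_{k-1}y_{k-1}}{a_{k-1}(1+\tau_ka_{k-1})}\right),\label{x}\\
v_k&=\frac{1+\tau_k}{\lam_k}(\tx_k-y_k)+\nabla f(y_k)-\nabla f(\tx_k).\label{v}
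\end{align}
\end{itemize}

\textbf{Termination}: Stop and return $(y_k,v_k)$ as soon as $\|v_k\|\le\hat\rho$.

\rule{\linewidth}{1pt}

All trial points $y$ and $y^{\min}$ lie in $\dom h$, and $x_k,\tx_k\in\Omega$. The optimality condition for \eqref{prox} reads $v_k\in\nabla f(y_k)+\partial h(y_k)$, so the output is a $\hat\rho$-approximate solution.

Step $k1$ gives $a_0=4$ and $A_k=a_{k-1}^2$ for $k\ge1$. Hence $a_k=\frac12+(a_{k-1}^2+\frac14)^{1/2}$ lies between $a_{k-1}+\frac12$ and $a_{k-1}+1$, and so
\begin{equation}\label{a}
\max\{4,k/2\}\le a_{k-1}\le 4k,\qquad k\ge1 .
\end{equation}

\section{Iteration Complexity of VAR-FISTA}

We begin with the parameter bounds, which correspond to \cite[Lemma 4.2]{Sim}. Let
\[
\ulam:=\min\Big\{\frac{\gamma}{\theta\oM},\lam_0\Big\},\qquad
\bxi:=\begin{cases}\max\{4\um,1\}&\text{if }\um>0,\\ 0&\text{if }\um=0,\end{cases}
\]
so that $4\um\le\bxi$ in both cases.

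\begin{lemma}\label{lem:par}
Only finitely many trials are rejected, and
\[
\lam_0\ge\lam_1\ge\cdots\ge\ulam,\qquad 0=\xi_0\le\xi_1\le\cdots\le\bxi .
\]
\end{lemma}

\begin{proof}
An update never increases $\lam$ or decreases $\xi$. By \eqref{curv}, every trial has $U\le\oM$ and $0\le L\le\um$. So $\lam$ is changed only if $\lam>\gamma/U\ge\gamma/\oM$, and its new value is at least $\gamma/(\theta\oM)$. Since every $a_j\ge4$, the left sides of \eqref{T2} and \eqref{T3} are at most $(\um+\xi/2)\lam_{k-1}$ and $(\um+\xi/2)\lam_{i-1}$, respectively. So $\xi$ is changed only if $\xi<2\um$, in which case $\um>0$ and the new value is at most $\bxi$. Finally, each rejection divides $\lam$ by at least $\theta$ or raises $\xi$ by at least $1$, and within these bounds this can happen only finitely often.
\end{proof}

For $k\ge0$, define the nonnegative quantities
\[
\delta_k:=\phi(y_k)-\phi(y^*),\qquad r_k:=\|x_k-y^*\|,\qquad
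E_k:=2\lam_kA_k\delta_k+(1+2\xi_k\lam_k)r_k^2 .
\]
The next lemma bounds the growth of the potential $E_k$ in one iteration.

\begin{lemma}\label{lem:step}
At every iteration $k\ge1$,
\begin{equation}\label{step}
E_k+(1-\gamma)A_k\|y_k-\tx_k\|^2\le E_{k-1}+2\lam_0D_h^2\big[(\xi_k-\xi_{k-1})A_{k-1}+\bxi a_{k-1}\big].
\end{equation}
\end{lemma}

\begin{proof}
Write $a=a_{k-1}$ and $s=a\tau_k=2\xi_k\lam_k$, and recall that $A_k=a^2$ and $A_{k-1}=a(a-1)$. Our test point is
\[
u:=\frac{(a-1)y_{k-1}+y^*}{a}\in\dom h .
\]
In terms of $u$, the update \eqref{x} is
\[
x_k=P_\Omega\left(y^*+\frac{a(y_k-u)+s(y_k-y^*)}{1+s}\right).
\]
The projection does not increase the distance to $y^*\in\Omega$, so convexity of $\|\cdot\|^2$ gives
\begin{equation}\label{key}
(1+s)r_k^2\le A_k\|y_k-u\|^2+sD_h^2 .
\end{equation}
Since $\|y_k-u\|\le D_h$ and $A_k\ge1$, this shows that $r_k^2\le A_kD_h^2$ at every iteration. The same is true for $k=0$, as $x_0\in\dom h$. Now $a(\tx_k-u)=x_{k-1}-y^*$, so $\|\tx_k-u\|=r_{k-1}/a\le D_h$. From this and $a(\tx_k-y_{k-1})=x_{k-1}-y_{k-1}$, the triangle inequality gives
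\begin{equation}\label{dist}
\|\tx_k-y^*\|\le2D_h,\qquad A_{k-1}\|\tx_k-y_{k-1}\|^2\le(r_{k-1}+D_h)^2\le2(r_{k-1}^2+D_h^2).
\end{equation}

Let $\psi:=\ell_f(\cdot\,;\tx_k)+h$, a convex function. Strong convexity of the objective in \eqref{prox} yields
\[
2\lam_k\psi(y_k)+(1+\tau_k)\big(\|y_k-\tx_k\|^2+\|y_k-u\|^2\big)\le2\lam_k\psi(u)+(1+\tau_k)\|\tx_k-u\|^2 ,
\]
and \eqref{T1} gives $2\lam_k\psi(y_k)\ge2\lam_k\phi(y_k)-\gamma\|y_k-\tx_k\|^2$. Drop $\tau_k\ge0$ on the left, subtract $2\lam_k\phi(y^*)$, multiply by $A_k$ and use \eqref{key}. The result is
\begin{equation}\label{mid}
E_k+(1-\gamma)A_k\|y_k-\tx_k\|^2\le2\lam_kA_k[\psi(u)-\phi(y^*)]+(1+\tau_k)r_{k-1}^2+sD_h^2 .
\end{equation}
To bound $\psi(u)$ we use convexity, then \eqref{L} at $y_{k-1}$ and \eqref{curv} at $y^*$, and then \eqref{dist} with $4\um\le\bxi$:
\begin{align*}
2A_k[\psi(u)-\phi(y^*)]
&\le2A_{k-1}[\psi(y_{k-1})-\phi(y^*)]+2a[\psi(y^*)-\phi(y^*)]\\
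&\le2A_{k-1}\delta_{k-1}+L_kA_{k-1}\|\tx_k-y_{k-1}\|^2+\um\,a\|\tx_k-y^*\|^2\\
&\le2A_{k-1}\delta_{k-1}+2L_k(r_{k-1}^2+D_h^2)+\bxi aD_h^2 .
\end{align*}
Hence the right side of \eqref{mid} is at most
\begin{align*}
&2\lam_kA_{k-1}\delta_{k-1}+r_{k-1}^2+2(L_k\lam_k+\tau_k)(r_{k-1}^2+D_h^2)+(\bxi\lam_ka+s)D_h^2\\
&\qquad\le2\lam_{k-1}A_{k-1}\delta_{k-1}+(1+2\xi_k\lam_{k-1})r_{k-1}^2+\bxi\lam_0(a+4)D_h^2\\
&\qquad=E_{k-1}+2(\xi_k-\xi_{k-1})\lam_{k-1}r_{k-1}^2+\bxi\lam_0(a+4)D_h^2,
\end{align*}
where the inequality uses \eqref{T2}, Lemma \ref{lem:par} and $\delta_{k-1}\ge0$. Since $\lam_{k-1}r_{k-1}^2\le\lam_0A_{k-1}D_h^2$ and $a+4\le2a$, this proves \eqref{step}.
\end{proof}

Summing \eqref{step} gives the main result. We use the constants of \cite{Sim}:
\begin{align*}
C_1&=\frac{8}{1-\gamma}\Big(\frac1{\ulam}+\frac{\bxi}{2}+\oM\Big)^2,&
\Lambda_1&=\lam_0A_0\delta_0+\Big(\frac12+2\bxi\lam_0n_0\Big)D_h^2,\\
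C_2&=\frac{8}{1-\gamma}\Big(\frac1{\ulam}+\oM\Big)^2,&
\Lambda_2&=\lam_0A_0\delta_0+\frac12D_h^2,
\end{align*}
and $C=2(2+\bxi\lam_0)D_h$. (In \cite{Sim}, $\Lambda_1$ and $\Lambda_2$ are called $L_1$ and $L_2$.) Here $n_0$ is the number of indices $k$ with $\xi_k\ne\xi_{k-1}$. The nonzero values of $\xi_k$ are among $1,2,4,\ldots$, so $n_0\le1+\log_2\max\{4\um,1\}$ by Lemma \ref{lem:par}.

\begin{theorem}\label{thm:main}
VAR-FISTA returns a $\hat\rho$-approximate solution of Problem \eqref{P} after $N$ iterations, where
\begin{equation}\label{new}
N\le\left(\frac{3C_1\Lambda_2}{\hat\rho^2}\right)^{1/3}+\frac{96\,C_1\bxi\lam_0D_h^2}{\hat\rho^2}+1 .
\end{equation}
In particular, both bounds of \cite[Theorem 4.10]{Sim} hold. That is,
\begin{equation}\label{old}
N\le\left(\frac{3C_1\Lambda_1}{\hat\rho^2}\right)^{1/3}
+\left(\frac{3C_1\bxi\lam_0(2C^2+3D_h^2)}{\hat\rho^2}\right)^{1/2}
+\frac{C_1\bxi\lam_0\big(6C^2(1+n_0)+D_h^2\big)}{\hat\rho^2}+1,
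\end{equation}
and, if $f$ is convex,
\begin{equation}\label{cvx}
N\le\left(\frac{3C_2\Lambda_2}{\hat\rho^2}\right)^{1/3}+1 .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\|v_i\|>\hat\rho$ for $i=1,\ldots,k$. We have $\sum_{i=1}^k(\xi_i-\xi_{i-1})A_{i-1}\le\bxi A_k$ and $\sum_{i=1}^ka_{i-1}\le A_k$. Since $E_k\ge0$ and $E_0\le2\Lambda_2$, summing \eqref{step} gives
\[
(1-\gamma)\sum_{i=1}^kA_i\|y_i-\tx_i\|^2\le2\Lambda_2+4\bxi\lam_0D_h^2A_k .
\]
By \eqref{v}, Lemma \ref{lem:par} and $\tau_i/\lam_i=2\xi_i/a_{i-1}\le\bxi/2$, we have $\|v_i\|^2\le\frac18C_1(1-\gamma)\|y_i-\tx_i\|^2$. By \eqref{a}, $A_k\le16k^2$ and $\sum_{i=1}^kA_i\ge\sum_{i=1}^ki^2/4\ge k^3/12$. Therefore
\[
\hat\rho^2<\frac{3C_1\Lambda_2}{k^3}+\frac{96\,C_1\bxi\lam_0D_h^2}{k}.
\]
If $p$ and $q$ denote the first two terms on the right of \eqref{new}, this says that $1<(p/k)^3+q/k$. That is false for $k\ge p+q$, since then $(p/k)^3\le p/k$. So the algorithm stops by iteration $\lfloor p+q\rfloor+1$, which proves \eqref{new}.

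The bound \eqref{old} follows term by term, because $\Lambda_2\le\Lambda_1$ and $96D_h^2\le6C^2$. If $f$ is convex, then $\bxi=0$ and $C_1=C_2$, so \eqref{new} is \eqref{cvx}.
\end{proof}

\begin{remark}\label{rem}
The proof never uses the fact that accepted trials satisfy \eqref{T3}. Of the definition \eqref{L}, it uses only $\max\{0,-c(y_{k-1};\tx_k)\}\le L\le\um$. Theorem \ref{thm:main} therefore remains true if $y^{\min}$ and the test \eqref{T3} are deleted from the algorithm and $L=\max\{0,-c(y_{k-1};\tx_k)\}$. The resulting method stores a fixed number of vectors, whereas iteration $k$ of VAR-FISTA refers to all of $\tx_1,\ldots,\tx_k$.
\end{remark}

\section{Conclusion}

Both complexity bounds for VAR-FISTA follow from the one-step inequality \eqref{step}, under the original assumptions and for the unmodified algorithm. The convex bound is that of \cite{Sim}. In the nonconvex bound, the term of order $1/\hat\rho$ disappears, and the leading term no longer carries the factors $1+n_0$ and $(1+\bxi\lam_0/2)^2$. By Remark \ref{rem}, the same guarantees hold without keeping the history of the run.

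\end{document}
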